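# A DESCENT CONJUGATE GRADIENT METHOD WITH MISSCALED STEPS AND ITS RATE ON QUADRATICS

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Bai combine Cheng's sufficient descent direction with a trial step taken from a quadratic model. This article asks what is lost when the model has the wrong scale, and answers the question for Cheng's direction with the Fletcher–Reeves parameter. On a strictly convex quadratic with condition number $\kappa$, let the $k$th step be $\omega_k$ times the exact step. 1) If the $\omega_k$ stay in a fixed compact subinterval of $(0,2)$ and have bounded total variation, then $O(\sqrt\kappa\log(1/\varepsilon))$ iterations still suffice, without restarts. 2) If $\omega_k=\omega\ne1$, the relative errors equal those of exact conjugate gradients for an explicit measure on a union of intervals. 3) For such a constant $\omega$, the worst convergence factor over all dimensions is determined exactly. In a fixed dimension $n\ge2$, the worst asymptotic number of iterations per digit has order $(\log\kappa)^{n-1}$.

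**Key words** Conjugate gradient method, convergence rate, inexact step, sufficient descent.

## 1 Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in R^n,\tag{1}$$

where $f$ is smooth, and with iterations

$$x_{k+1}=x_k+\alpha_kd_k.\tag{2}$$

We write $g_k=\nabla f(x_k)$, $f_k=f(x_k)$ and $f^*=f(x^*)$, where $x^*$ solves (1).

Cheng [1] observed that the direction

$$d_1=-g_1,\qquad d_k=-\Big(1+\beta_k\frac{g_k^\top d_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kd_{k-1}\quad(k\ge2)\tag{3}$$

satisfies, for every $\beta_k$, the sufficient descent condition

$$g_k^\top d_k=-\|g_k\|^2.\tag{4}$$

Sun and Bai [2] secured a uniform angle property as well by choosing

$$\beta_k^N=\frac{g_k^\top\big(g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}\big)}{|g_k^\top d_{k-1}|+t\|g_k\|\|d_{k-1}\|},\qquad t\ge1.\tag{5}$$

Their Armijo search starts from

$$\bar\alpha_k=-g_k^\top d_k/d_k^\top Q_kd_k,\tag{6}$$

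where $Q_k$ may be the Hessian or an approximation of it.

What does an error in $Q_k$ cost? The simplest error is one of scale. If $f$ is quadratic with Hessian $A$ and $Q_k=A/\omega$, then (6) is $\omega$ times the exact step. With (5), the worst case is already as slow in order as steepest descent when $\omega=1$ (Proposition 2.1). We therefore study (3) with $\beta_k^{\rm FR}=\|g_k\|^2/\|g_{k-1}\|^2$, which is the direction of Zhang, Zhou and Li [3]. For $\omega=1$ this is the linear conjugate gradient (CG) method, whose classical bound has the factor $q_1=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $\omega\ne1$, orthogonality of the gradients and finite termination are lost at once.

We show that the order $\sqrt\kappa$ survives. For constant $\omega\in(0,2)\setminus\{1\}$, the worst convergence factor over quadratics of all dimensions is exactly

$$q_\omega=\frac{q_1+|\omega-1|}{1+q_1|\omega-1|}.\tag{7}$$

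Thus, for large $\kappa$, steps that are always 50% too long or too short multiply the classical iteration bound by about three. The upper bound is a special case of an estimate for arbitrary decreasing steps on a quadratic, governed by the variation of the relative step length.

Steps of the form (6) with a scalar factor were studied by Sun and Zhang [4] and by Labat and Idier [5], who proved global convergence. Lenard [6] preserved the fast convergence of restarted CG with searches that become exact in the limit. Dixon [7] and Nazareth [8] recovered termination on quadratics by changing the recursion and storing more vectors. The worst-case bounds of Das Gupta et al. [9] concern exact searches on general strongly convex functions and show no acceleration. We know of no earlier bound of order $\sqrt\kappa$ for the uncorrected Fletcher–Reeves recursion (3) with step errors of fixed size.

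Three ideas below have precedents. Greenbaum [10] showed that slightly perturbed CG behaves like exact CG for a larger matrix, with eigenvalues in tiny intervals about the original ones. Theorem 3.2 is an explicit analogue for an error that need not be small. The conserved quantity in Lemma 3.1 is modelled on the integrals of the billiard in an ellipsoid; see Moser and Veselov [11]. The link between integrable maps and Stieltjes continued fractions of hyperelliptic functions is developed by Hone, Roberts and Vanhaecke [12].

Section 2 describes the method. Section 3 proves the rates, with matching lower bounds for constant $\omega$. Section 4 gives an example, and Section 5 concludes.

## 2 Descent Method with Misscaled Steps

Except in Theorem 3.5, we assume the following.

H1) $f(x)=f^*+\frac12(x-x^*)^\top A(x-x^*)$, where $A$ is symmetric with eigenvalues in $[m,M]$ and $m>0$. We set $\kappa=M/m$.

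**Algorithm 1**

**Step 0** Choose $x_1\in R^n$ and $\gamma,\rho\in(0,1)$. Set $k:=1$.

**Step 1** Stop if $g_k=0$. Otherwise compute $d_k$ from (3) with $\beta_k^{\rm FR}$.

**Step 2** Choose a positive definite $Q_k$. Take for $\alpha_k$ the first of $\bar\alpha_k,\rho\bar\alpha_k,\rho^2\bar\alpha_k,\dots$ that satisfies

$$f(x_k+\alpha d_k)\le f_k+\gamma\alpha g_k^\top d_k.\tag{8}$$

**Step 3** Update by (2), set $k:=k+1$ and return to Step 1.

The ratio of $\alpha_k$ to the exact step is $\omega_k=\alpha_kd_k^\top Ad_k/\|g_k\|^2$. Condition (8) says that $\omega_k\le2(1-\gamma)$. Under H1) we use only $0<\omega_k<2$, so the results hold for any rule that decreases $f$.

Put $\omega_0=1$, $p_0=0$ and

$$p_k=\frac{d_k}{\|g_k\|^2},\qquad a_k=\frac{\omega_k}{p_k^\top Ap_k},\qquad b_k=\frac{\omega_{k-1}}{\|g_k\|^2}.$$

Then $x_{k+1}=x_k+a_kp_k$, and (4) gives

$$g_k^\top p_k=-1,\qquad g_{k+1}^\top p_k=\omega_k-1,\qquad f_k-f_{k+1}=(1-\omega_k/2)a_k.\tag{9}$$

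Hence the iteration is

$$g_{k+1}=g_k+a_kAp_k,\qquad p_{k+1}=p_k-b_{k+1}g_{k+1}.\tag{10}$$

By (9), $g_{k+1}\ne0$ whenever $\omega_k\ne1$.

**Remark 2.1** Since $p_k^\top(g_{k+1}-g_k)=\omega_k$, the Dai–Yuan direction [13] at $x_{k+1}$ is $p_{k+1}/b_{k+1}$. The results under H1) therefore cover that method too. In the limiting case $\omega_k=2$, (10) is the billiard map in a level ellipsoid of $f$.

The next result explains why we replace (5).

**Proposition 2.1** *Let $t\ge1$, $\kappa>400$, $A={\rm diag}(1,\kappa)$ and $f^*=0$. From a suitable starting point, the method (3), (5) with exact steps satisfies $f_{k+1}\ge(1-400/\kappa)f_k>0$ for all $k\ge2$.*

*Proof* Define $\theta_1=0$ and $\theta_{k+1}=\arctan((1+\sin\theta_k)/t)$. This sequence increases and is at most $\arctan2$. So $\varepsilon_k=\pi/2-\theta_{k+1}$ decreases to a limit $2\delta$, with $\sin^2\delta\ge(1-2/\sqrt5)/2>1/20$.

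Let $\chi_{k+1}=\chi_k+(-1)^k\varepsilon_k$. The odd terms decrease and the even terms increase. Choose $\chi_1$ so that their limits are $\delta$ and $-\delta$. Then $\delta\le(-1)^{k-1}\chi_k<\pi/2$. The vectors $v_k=(\cos\chi_k,\sin\chi_k)^\top$ therefore satisfy $v_k^\top Av_{k+1}\le1-\kappa/20<0$.

Start with $g_1=-v_1$. We claim that $d_k$ has polar angle $\chi_k$ and that $-g_{k+1}$ has polar angle $\chi_k+(-1)^k\pi/2$. For $k=1$ this holds because $-g_2$ is orthogonal to $v_1$ and has first component $(1-\alpha_1)\cos\chi_1>0$.

If the claim holds up to $k$, the cosine of the angle between $g_{k+1}$ and $g_k$ is $-\sin\theta_k$. Thus

$$d_{k+1}=-g_{k+1}+\|g_{k+1}\|\tan\theta_{k+1}\,v_k,$$

which has polar angle $\chi_{k+1}$. Also $g_{k+2}\perp v_{k+1}$ and $-g_{k+2}^\top v_k=-\alpha_{k+1}d_{k+1}^\top Av_k>0$. This gives the claimed angle of $-g_{k+2}$.

For $k\ge2$, the first component of $g_k$ shows that $f_k\ge\|g_k\|^2/40$. On the other hand,

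$$f_k-f_{k+1}=\frac{(g_k^\top v_k)^2}{2v_k^\top Av_k}\le\frac{10\|g_k\|^2}{\kappa}.$$

The two estimates give the result. ∎

## 3 Linear Convergence Rate and Its Sharpness

Under H1) we may rescale $x_1-x^*$, so we take $\|g_1\|=1$. In Lemmas 3.1–3.3 all gradients are assumed nonzero. For real $\lambda\notin[m,M]$, let $W=(A-\lambda I)^{-1}$ and

$$X_k=g_k^\top Wg_k,\qquad y_k=g_k^\top AWp_k,\qquad Z_k=p_k^\top AWp_k,$$

$$Y_k=y_k+\frac{\omega_k}2,\qquad Y_k'=g_{k+1}^\top AWp_k-\frac{\omega_k}2,\qquad Y_k''=y_{k+1}+\frac{\omega_k}2.$$

The following identities take the place of the orthogonality relations of CG.

**Lemma 3.1** *For every $k\ge1$,*

$$Y_k'=Y_k+\lambda a_kZ_k,\qquad Y_k''=Y_k'-\lambda b_{k+1}X_{k+1},\tag{11}$$

$$H_k:=Y_k^2-\lambda X_kZ_k=(Y_k')^2-\lambda X_{k+1}Z_k=(Y_k'')^2-\lambda X_{k+1}Z_{k+1}.\tag{12}$$

*Proof* Substitute (10) in the definitions, and use

$$AW=I+\lambda W,\qquad a_kp_k^\top Ap_k=b_{k+1}\|g_{k+1}\|^2=\omega_k.$$

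This gives (11), together with

$$X_{k+1}=X_k+a_k(Y_k+Y_k'),\qquad Z_{k+1}=Z_k-b_{k+1}(Y_k'+Y_k'').$$

Hence $(Y_k')^2-Y_k^2=\lambda Z_k(X_{k+1}-X_k)$ and $(Y_k'')^2-(Y_k')^2=\lambda X_{k+1}(Z_{k+1}-Z_k)$. ∎

The proof also applies to a bounded positive definite operator on a Hilbert space. At the starting point, put $\phi=-\lambda X_1$. Since $p_1=-g_1$, we have for every real $\omega$

$$Z_1=-y_1=1-\phi,\qquad\Big(y_1+\frac\omega2\Big)^2-\lambda X_1Z_1=\Big(1-\frac\omega2\Big)^2+(\omega-1)\phi.\tag{13}$$

We next control the effect of a change in $\omega_k$. For $\lambda\in(0,m)\cup(M,\infty)$, let

$$s=\sqrt\lambda,\qquad\xi_k=|X_k|^{1/2},\qquad\eta_k=|Z_k|^{1/2},\qquad\eta_0=0.$$

Both $X_k$ and $Z_k$ are positive on the first interval and negative on the second. For $u>1$ define

$$\Phi_k(u)=1+y_k+s\xi_k\eta_k\quad\text{at }s=\sqrt m/(2u-1),$$

$$\Psi_k(u)=-y_k+s\xi_k\eta_k\quad\text{at }s=(2u-1)\sqrt M.$$

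**Lemma 3.2** *The functions $u\Phi_k(u)$ and $u\Psi_k(u)$ are nonincreasing on $(1,\infty)$.*

*Proof* Let $g^{(i)},p^{(i)}$ be the coordinates of $g_k,p_k$ in an orthonormal eigenbasis of $A$, with eigenvalues $\ell_i^2$, $\ell_i>0$. For $\tau>0$ put $w_i^\pm=(\tau g^{(i)}\pm\ell_ip^{(i)}/\tau)^2$. We have $1+y_k=\lambda g_k^\top Wp_k$ and $2\xi_k\eta_k=\min_\tau(\tau^2\xi_k^2+\tau^{-2}\eta_k^2)$. Partial fractions then give

$$\Phi_k=\min_{\tau>0}\sum_i\frac s{4\ell_i}\Big(\frac{w_i^+}{\ell_i-s}+\frac{w_i^-}{\ell_i+s}\Big),\qquad\Psi_k=\min_{\tau>0}\sum_i\frac14\Big(\frac{w_i^+}{s-\ell_i}+\frac{w_i^-}{s+\ell_i}\Big).$$

In the first formula $u=(s+\sqrt m)/(2s)$, and $s$ decreases as $u$ grows. The quotients $(s+\sqrt m)/(\ell_i\mp s)$ are nondecreasing in $s$, because $\ell_i\ge\sqrt m$.

In the second formula $u=(s+\sqrt M)/(2\sqrt M)$, and $s$ increases with $u$. The quotients $(s+\sqrt M)/(s\mp\ell_i)$ are nonincreasing in $s$, because $\ell_i\le\sqrt M$.

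Thus both functions are minima of nonincreasing functions of $u$. ∎

The upward and downward variations of the steps are measured by $U_0=V_0=1$ and

$$U_k=\prod_{j=1}^k\max\Big\{1,\frac{2-\omega_{j-1}}{2-\omega_j}\Big\},\qquad V_k=\prod_{j=1}^k\max\Big\{1,\frac{\omega_{j-1}}{\omega_j}\Big\}.\tag{14}$$

**Lemma 3.3** *Let $k\ge1$. If $0<\lambda<m/(2U_k-1)^2$, then*

$$sa_k\eta_k\le\xi_k-\xi_{k+1},\qquad sb_{k+1}\xi_{k+1}\le\eta_{k+1}-\eta_k.\tag{15}$$

*If $\lambda>(2V_k-1)^2M$, then*

$$sa_k\eta_k\ge\xi_k+\xi_{k+1},\qquad sb_{k+1}\xi_{k+1}\ge\eta_{k+1}+\eta_k.\tag{16}$$

*In each case the second inequality also holds for $k=0$.*

*Proof* The assertion for $k=0$ follows from $p_1=-g_1$, $b_1=1$ and $mI\preceq A\preceq MI$. We prove by induction that

$$\Phi_k(u)\le1-\frac{\omega_{k-1}}2\quad(u>U_{k-1}),\qquad\Psi_k(u)\le\frac{\omega_{k-1}}2\quad(u>V_{k-1}).\tag{17}$$

By (13) with $\omega=1$, we have $|y_1+\frac12|>s\xi_1\eta_1$. Moreover $y_1+\frac12$ tends to $-\frac12$ as $\lambda\to0$ and to $\frac12$ as $\lambda\to\infty$. By continuity it is negative on $(0,m)$ and positive on $(M,\infty)$. This proves (17) for $k=1$.

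Assume (17), and let $\theta=U_k/U_{k-1}$. For $u>U_k$, Lemma 3.2 yields

$$\Phi_k(u)\le\theta^{-1}\Phi_k(u/\theta)\le1-\omega_k/2.$$

In the same way $\Psi_k(u)\le\omega_k/2$ for $u>V_k$. So $|Y_k|\ge s\xi_k\eta_k$, that is, $H_k\ge0$, on both $\lambda$-intervals in the statement. With $S(v)=\sqrt{H_k+v^2}$, (12) becomes

$$|Y_k|=S(s\xi_k\eta_k),\qquad|Y_k'|=S(s\xi_{k+1}\eta_k),\qquad|Y_k''|=S(s\xi_{k+1}\eta_{k+1}).\tag{18}$$

None of these vanishes. As $\lambda\to0$, each of $Y_k,Y_k',Y_k''$ tends to $\omega_k/2-1$. As $\lambda\to\infty$, they tend to $\omega_k/2$, $-\omega_k/2$ and $\omega_k/2$. Their signs are thus $(-,-,-)$ on the lower interval and $(+,-,+)$ on the upper one. The sign of $Y_k''$ and the bound $|Y_k''|\ge s\xi_{k+1}\eta_{k+1}$ give (17) for $k+1$.

On the lower interval, (11) now reads

$$\lambda a_k\eta_k^2=|Y_k|-|Y_k'|,\qquad\lambda b_{k+1}\xi_{k+1}^2=|Y_k''|-|Y_k'|.$$

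Since $S$ is increasing and 1-Lipschitz on $[0,\infty)$, (18) gives (15). On the upper interval, the same two left sides equal $|Y_k|+|Y_k'|$ and $|Y_k''|+|Y_k'|$. Then $S(v)\ge v$ gives (16). ∎

We can now bound the error for arbitrary decreasing steps.

**Theorem 3.1** *Suppose that H1) holds and that $x_{N+1}$ is generated with $\omega_1,\dots,\omega_N\in(0,2)$. Put*

$$K_N=(2U_N-1)(2V_N-1)\sqrt\kappa,\qquad C_N=\max_{1\le j\le N}\frac{2-\omega_N}{2-\omega_j}.$$

*Then $C_N\le2U_N$ and*

$$f_{N+1}-f^*\le4C_N\Big(\frac{K_N-1}{K_N+1}\Big)^{2N}(f_1-f^*).\tag{19}$$

*Proof* The bound on $C_N$ follows from $1/(2-\omega_j)\le U_j$. Both sides of (19) are continuous in $\omega_N$, so we may assume $\omega_N\ne1$. Continue (10) with $\omega_j=\omega_N$ for $j>N$. Then no gradient vanishes, and $U_j\le U_N$, $V_j\le V_N$ for all $j$. Set

$$\hat m=m/(2U_N-1)^2,\qquad\hat M=(2V_N-1)^2M.$$

We first show that every finitely supported real sequence $(v_j)_{j\ge1}$ satisfies

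$$\hat m\sum_jb_jv_j^2\le\sum_j\frac{(v_j-v_{j+1})^2}{a_j}\le\hat M\sum_jb_jv_j^2.\tag{20}$$

The arithmetic–geometric mean inequality gives

$$(\xi_j-\xi_{j+1})\Big(\frac{v_j^2}{\xi_j}-\frac{v_{j+1}^2}{\xi_{j+1}}\Big)\le(v_j-v_{j+1})^2\le(\xi_j+\xi_{j+1})\Big(\frac{v_j^2}{\xi_j}+\frac{v_{j+1}^2}{\xi_{j+1}}\Big).$$

Let $0<\lambda<\hat m$. The middle term is nonnegative, so by (15) the factor $\xi_j-\xi_{j+1}$ may be replaced by the smaller positive number $sa_j\eta_j$. Dividing by $a_j$ and summing by parts, we get

$$\sum_j\frac{(v_j-v_{j+1})^2}{a_j}\ge s\sum_j(\eta_j-\eta_{j-1})\frac{v_j^2}{\xi_j}\ge\lambda\sum_jb_jv_j^2.$$

For $\lambda>\hat M$, (16) bounds the same sum above by $s\sum_j(\eta_j+\eta_{j-1})v_j^2/\xi_j\le\lambda\sum_jb_jv_j^2$. Letting $\lambda$ tend to $\hat m$ and to $\hat M$ proves (20).

Let $e_j$ be the standard basis of $\ell^2$, and define

$$\hat g_j=b_j^{-1/2}e_j,\qquad\hat p_j=-\sum_{i\le j}b_i^{1/2}e_i,\qquad J=\sum_j\frac{(\hat g_j-\hat g_{j+1})(\hat g_j-\hat g_{j+1})^\top}{a_j}.$$

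The middle of (20) is the quadratic form of $J$ at $\sum_jv_jb_j^{1/2}e_j$. So the tridiagonal matrix $J$ is a bounded self-adjoint operator with spectrum in $[\hat m,\hat M]$. From $(\hat g_i-\hat g_{i+1})^\top\hat p_j=-\delta_{ij}$ and the definitions,

$$\hat g_{j+1}=\hat g_j+a_jJ\hat p_j,\quad\hat p_{j+1}=\hat p_j-b_{j+1}\hat g_{j+1},\quad a_j=\frac1{\hat p_j^\top J\hat p_j},\quad b_j=\frac1{\|\hat g_j\|^2}.$$

This is (10) with every $\omega_j=1$. It is therefore exact CG for $J$ with initial gradient $e_1$.

Let $\nu$ be the spectral measure of $J$ at $e_1$, and let $\mathcal P_k$ be the real polynomials of degree at most $k$ with $P(0)=1$. The minimizing property of CG and its Chebyshev bound, both valid in Hilbert space [14], state that

$$\hat g_{k+1}^\top J^{-1}\hat g_{k+1}=\min_{P\in\mathcal P_k}\int\frac{P(\lambda)^2}\lambda\,d\nu\le4\Big(\frac{K_N-1}{K_N+1}\Big)^{2k}\hat g_1^\top J^{-1}\hat g_1.\tag{21}$$

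Step $j$ lowers $\hat g_j^\top J^{-1}\hat g_j$ by $a_j$, and this quantity tends to zero. Hence the left side of (21) equals $\sum_{j>k}a_j$. Also $\|g_j\|^2=\omega_{j-1}\|\hat g_j\|^2\to0$, so (9) gives

$$f_{k+1}-f^*=\sum_{j>k}(1-\omega_j/2)a_j.\tag{22}$$

Use (22) with $k=N$ and with $k=0$, and then apply (21). This proves (19). ∎

If the $\omega_k$ lie in a compact subinterval of $(0,2)$ and $\sum|\omega_{k+1}-\omega_k|<\infty$, then $U_k$ and $V_k$ are bounded. Relative accuracy $\varepsilon\le1/2$ is then reached in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. The constant depends only on the subinterval and the total variation. The steps need not become exact.

**Remark 3.1** The construction also gives an angle bound, which depends on $\kappa$. By (9) and (10), $\|p_{j+1}\|^2=\|p_j\|^2+(2-\omega_j)b_{j+1}$. Hence $\|p_k\|\|g_k\|\le2\|\hat p_k\|\|\hat g_k\|$. The two terms of $b_k\hat g_k=\hat p_{k-1}-\hat p_k$ are $J$-orthogonal, so $\hat m\|\hat p_k\|^2\le\hat M/\|\hat g_k\|^2$. Therefore $\cos\langle-g_k,d_k\rangle\ge1/(2K_N)$ for $k\le N$.

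For a constant error of scale, the whole error curve can be identified. We add the following assumption.

H2) $\omega_k=\omega$ for all $k\ge1$, where $\omega\in(0,2)\setminus\{1\}$.

Algorithm 1 satisfies H2) if $Q_k=A/\omega$ and $\gamma\le1-\omega/2$. Put

$$r=\omega-1,\qquad c=\frac{1+|r|}{1-|r|}.$$

Then $C_N=1$ and $K_N=c\sqrt\kappa$, and the quotient in (19) is $q_\omega$.

Let $\lambda_1<\dots<\lambda_l$ be the eigenvalues of $A$ on whose eigenspaces $g_1$ has a nonzero projection. Let $\mu_i$ be the squared norms of these projections, so that $\sum\mu_i=1$. Define

$$D(\lambda)=(1-r)^2+4r\phi(\lambda),\qquad\phi(\lambda)=\sum_{i=1}^l\frac{\mu_i\lambda}{\lambda-\lambda_i},$$

and let $E$ be the closure of $\{\lambda\in R:D(\lambda)<0\}$.

**Lemma 3.4** *The set $E$ consists of $l$ disjoint nondegenerate compact intervals in $(0,\infty)$. The $\lambda_i$ are their right endpoints if $r>0$, and their left endpoints if $r<0$. Moreover,*

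$$\int_E\frac{d\lambda}\lambda=2\log c.\tag{23}$$

*Conversely, every such union of $l$ intervals that satisfies (23) arises from a problem in $R^l$.*

*Proof* The function $\phi$ strictly decreases between its poles. Also $D(0)=(1-r)^2$ and $D(\infty)=(1+r)^2$. Put $\lambda_0=0$ and $\lambda_{l+1}=\infty$. Then $D$ has a zero $\zeta_i\in(\lambda_{i-1},\lambda_i)$ if $r>0$, and a zero $\zeta_i\in(\lambda_i,\lambda_{i+1})$ if $r<0$. Hence

$$D(\lambda)=(1+r)^2\prod_{i=1}^l\frac{\lambda-\zeta_i}{\lambda-\lambda_i}.\tag{24}$$

So $E$ is the union of the intervals between $\zeta_i$ and $\lambda_i$. Setting $\lambda=0$ gives (23).

Conversely, define $D$ by (24) and put $\phi=(D-(1-r)^2)/(4r)$. Then $\phi(0)=0$ by (23), and $\phi(\infty)=1$. The residues of $\phi$ are positive, because the intervals are disjoint and $\lambda_i-\zeta_i$ has the sign of $r$. Thus $\phi$ has the required form with $\mu_i>0$ and $\sum\mu_i=1$. Take $A={\rm diag}(\lambda_i)$ and $g_1=(\sqrt{\mu_i})_i$. ∎

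**Theorem 3.2** *If H1) and H2) hold, then for every $k\ge0$,*

$$\frac{f_{k+1}-f^*}{f_1-f^*}=\min_{P\in\mathcal P_k}\frac{\int_EP(\lambda)^2w(\lambda)\,d\lambda}{\int_Ew(\lambda)\,d\lambda},\qquad w(\lambda)=\frac{\sqrt{|D(\lambda)|}}{\lambda^2}.\tag{25}$$

*Proof* By (21) and (22), it suffices to identify $\nu$. Under H2) we have $Y_k''=Y_{k+1}$. So (12) and (13) give $H_k=D/4$ for all $k$.

Fix $\lambda<0$ and put $\Delta=\sqrt D/2$. Since $X_k,Z_k>0$, the following numbers are positive:

$$h_k=\frac{\Delta+Y_k}{Z_k}=\frac{-\lambda X_k}{\Delta-Y_k},\qquad h_k'=\frac{\Delta+Y_k'}{Z_k}=\frac{-\lambda X_{k+1}}{\Delta-Y_k'}.$$

By (11), they satisfy the continued fraction recursion

$$h_k=|\lambda|a_k+h_k',\qquad\frac1{h_k'}=b_{k+1}+\frac1{h_{k+1}}.\tag{26}$$

Exact CG for $J$ has the same $a_k$ and $b_k$. Applying the same construction to it, with $\omega=1$, gives a second positive solution $\hat h_k,\hat h_k'$ of (26).

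We claim that $h_1=\hat h_1$. For positive $x,y$ let $\epsilon(x,y)=|x-y|/\max\{x,y\}$. This is unchanged when both arguments are inverted, and it does not increase when the same positive number is added to both. Taking a single nonzero $v_{k+1}$ in (20) gives $1/b_{k+1}\le\hat Ma_k$. Hence $h_k',\hat h_k'\le\hat Ma_k$, and (26) yields

$$\epsilon(h_k,\hat h_k)\le\frac{\hat M}{\hat M+|\lambda|}\,\epsilon(h_{k+1},\hat h_{k+1}).$$

Since $\epsilon\le1$, iterating proves the claim.

Let $\psi(\lambda)=\int\lambda(\lambda-x)^{-1}d\nu(x)$. By (13) for $J$, we have $\hat h_1=\psi/(1-\psi)$. For $A$, write $\Delta=(1-r)/2+r\chi$. Squaring gives $\phi=(1-r)\chi+r\chi^2$, and therefore

$$h_1=\frac{r\chi+\phi}{1-\phi}=\frac{\chi(1+r\chi)}{(1-\chi)(1+r\chi)}=\frac\chi{1-\chi}.$$

Thus $\psi=\chi$, which means that $(1-r+2r\psi)^2=D$. By analytic continuation this holds on $\mathbb C\setminus[\hat m,\hat M]$.

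The Stieltjes transform of $\nu$ is $-\psi(\lambda)/\lambda$. At $\lambda=x+{\rm i}\delta$ with $x,\delta>0$, its imaginary part is nonnegative. As $\delta\downarrow0$ with $x\ne\lambda_i$, it tends to $\sqrt{\max\{-D(x),0\}}/(2|r|x)$. Near $[\hat m,\hat M]$ it is dominated by a multiple of $1+\sum_i|x-\lambda_i|^{-1/2}$. Stieltjes inversion now gives

$$d\nu(x)=\frac{\sqrt{|D(x)|}}{2\pi|r|x}\,\mathbf 1_E(x)\,dx,$$

and (25) follows. ∎

So the step error spreads each eigenvalue into an interval. By (23), the total logarithmic length of these intervals depends only on $\omega$.

For the lower bounds, write

$$q(A,x_1)=\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}=\limsup_{k\to\infty}(f_{k+1}-f^*)^{1/(2k)}.$$

**Lemma 3.5** *Under H1) and H2), every probability density $\sigma\in L^{3/2}(E)$ satisfies*

$$\log q(A,x_1)\ge\Lambda(\sigma):=\inf_{z\in R}\int\log|1-z\lambda|\,\sigma(\lambda)\,d\lambda.$$

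*Proof* Write $P\in\mathcal P_k$ as $\prod_{j=1}^k(1-z_j\lambda)$, with complex $z_j$ that may vanish. Since $|1-z_j\lambda|\ge|1-\lambda\,{\rm Re}\,z_j|$, we have $\int\sigma\log|P|\ge k\Lambda(\sigma)$. Jensen's inequality gives

$$\log\int_EP^2w\ge2k\Lambda(\sigma)+\int_{\sigma>0}\sigma\log\frac w\sigma.$$

The last integral is finite, because $\sigma\in L^{3/2}$ and, by (24), $\log w\in L^3(E)$. Now apply (25). ∎

**Theorem 3.3** *If H1) and H2) hold, then*

$$f_{k+1}-f^*\le4q_\omega^{2k}(f_1-f^*).$$

*For fixed $m<M$, the supremum of $q(A,x_1)$ over all dimensions, all $A$ with spectrum in $[m,M]$ and all $x_1$ equals $q_\omega$.*

*Proof* The upper bound is Theorem 3.1. For the lower bound, fix $0<\varepsilon<\min\{2\log c,\log\kappa\}$ and put

$$[a,b]=[e^\varepsilon c^{-2}m,\ M]\ \text{ if }r>0,\qquad[a,b]=[m,\ e^{-\varepsilon}c^2M]\ \text{ if }r<0.$$

Let $\sigma$ be the density on $[a,b]$ under which $v=1/\lambda$ has the arcsine law on $[1/b,1/a]$. It belongs to $L^{3/2}$. For this law the mean of $\log|v-z|$ has minimum $\log((1/a-1/b)/4)$ over $z$. The mean of $\log v$ is $2\log((a^{-1/2}+b^{-1/2})/2)$. Subtracting gives

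$$\Lambda(\sigma)=\log\frac{\sqrt{b/a}-1}{\sqrt{b/a}+1}.\tag{27}$$

In the variable $\log\lambda$, divide $[m,M]$ into $j$ equal cells, and contract each cell about its center by the factor $\varepsilon/\log\kappa$. Leave the rest of $[a,b]$ fixed. The closure of the image is a union of $j+1$ disjoint intervals satisfying (23). By Lemma 3.4, it is the set $E$ of a problem with eigenvalues in $[m,M]$.

Let $\sigma_j$ be the image of $\sigma$ under this map. The derivative of the map is bounded above and below independently of $j$, so the $\sigma_j$ are bounded in $L^{3/2}$. The map tends uniformly to the identity. Hence $\sigma_j\to\sigma$ weakly in $L^{3/2}[a,b]$.

For densities on $[a,b]$, the infimum defining $\Lambda$ may be restricted to $z\in[1/b,1/a]$, since the integrand increases as $z$ moves away from this interval. The corresponding functions $\log|1-z\lambda|$ form a compact subset of $L^3[a,b]$. Therefore $\Lambda(\sigma_j)\to\Lambda(\sigma)$. Apply Lemma 3.5 and (27), and let $\varepsilon\to0$. Then $b/a\to c^2\kappa$, which gives $q_\omega$. ∎

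These examples have growing dimension. In a fixed dimension, the dependence on $\kappa$ is much weaker.

**Theorem 3.4** *Assume H1) and H2), and fix $n\ge2$. There are positive constants $c_1,c_2,\kappa_0$, depending only on $n$ and $\omega$, such that the following hold for $\kappa\ge\kappa_0$.*

1) *If $A$ has at most $n$ distinct eigenvalues, then*

$$f_{k+1}-f^*\le\exp\big(2-c_1k(\log\kappa)^{1-n}\big)(f_1-f^*).$$

2) *Some problem in $R^n$ has $q(A,x_1)\ge\exp\big(-c_2(\log\kappa)^{1-n}\big)$.*

*Proof* 1) Let $u_1<\dots<u_l$ be the right endpoints of the intervals of $E$. By (23), the $j$th interval lies in $[c^{-2}u_j,u_j]$. Also $E\subset[\hat m,\hat M]$ and $\hat M/\hat m=c^2\kappa$. Define

$$N_0=0,\qquad k_j=\big\lceil c^2\big(1+N_{j-1}\log(c^2\kappa)\big)\big\rceil,\qquad N_j=N_{j-1}+k_j,$$

and let $P(\lambda)=\prod_{i\le l}(1-\lambda/u_i)^{k_i}$.

On the $j$th interval, $|1-\lambda/u_i|$ is at most $c^2\kappa$ for $i<j$, at most $e^{-1/c^2}$ for $i=j$, and at most 1 for $i>j$. Hence $|P|\le e^{-1}$ on $E$. The degree of $P$ is at most $N_n=O((\log\kappa)^{n-1})$. Inserting $P^{\lfloor k/N_n\rfloor}$ in (25) proves 1).

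2) By scaling, take $m=1$, and put $K=\kappa^{1/(n-1)}$. Let $E_1=[c^{-2/n},1]$ if $r>0$ and $E_1=[1,c^{2/n}]$ if $r<0$. Let $E_j=K^{j-1}E_1$ for $j\le n$. For large $\kappa$ these intervals are disjoint. By Lemma 3.4, their union comes from a problem with eigenvalues $1,K,\dots,K^{n-1}$.

Let $F(z)$ be the average of $\log|1-z\lambda|$ over $E_1$. The average over $E_j$ is then $F(z_j)$, where $z_j=K^{j-1}z$. The function $F$ is continuous, is $O(z)$ at zero, and equals $\log z+O(1)$ as $z\to+\infty$. So there is $C=C(n,\omega)>0$ with

$$F(z)\ge-C\min\{z,1\},\qquad F(z)\ge\log z-C\qquad(z>0).$$

For $z\le0$ we have $F(z)\ge0$.

Put $B=(\log K)/(2C)-1$, which exceeds 1 for large $\kappa$. Let $\sigma$ be constant on each $E_j$, with masses $\pi_j$ proportional to $B^{1-j}$. We estimate $\sum_j\pi_jF(z_j)$ for $z>0$.

The indices with $z_j\le K^{-1/2}$ contribute at least $-CK^{-1/2}$ in total. Those with $z_j>K^{1/2}$ have $F(z_j)\ge CB>0$. At most one index $j$ remains, and it contributes at least $-C\pi_j$. If $j<n$, this is offset by the next term, which is at least $CB\pi_{j+1}=C\pi_j$. Since $\pi_n\le B^{1-n}$, we obtain

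$$\Lambda(\sigma)\ge-CB^{1-n}-CK^{-1/2}.$$

Lemma 3.5 gives 2). ∎

With restarts, the upper bound of Theorem 3.3 passes to the class for which [2] proves R-linear convergence.

H3) $f\in C^2(R^n)$, and $\nabla^2f\succeq m_0I$ everywhere for some $m_0>0$.

**Theorem 3.5** *Assume H3). Run Algorithm 1 with $Q_k=\nabla^2f(x_k)/\omega$, where $0<\omega<2(1-\gamma)$ and $\omega\ne1$, and reset $d_k=-g_k$ every $N$ iterations. If the sequence is infinite, then $x_k\to x^*$ and*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le2^{1/N}q_\omega,$$

*where $q_\omega$ is computed from the condition number of $\nabla^2f(x^*)$.*

*Proof* The iterates stay in a compact level set. At restarts, the trial steps are bounded above and away from zero, and the trial points lie in a fixed ball on which $\nabla f$ is Lipschitz. So the accepted restart steps are bounded away from zero. By (8), the gradients at restarts tend to zero. Since $f_k$ decreases, $x_k\to x^*$.

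Let $\delta_j=\|x_{jN+1}-x^*\|$. The functions $\delta_j^{-2}(f(x^*+\delta_jv)-f^*)$ converge to $\frac12v^\top\nabla^2f(x^*)v$, locally in $C^2$. The algorithm commutes with this rescaling.

Take any subsequence along which the rescaled restart points converge to a unit vector. The quadratic run from that vector has nonzero gradients, and its trial steps satisfy (8) strictly. Hence the $N$ rescaled iterates converge to those of the quadratic run. Theorem 3.3 gives

$$\limsup_{j\to\infty}\frac{f_{(j+1)N+1}-f^*}{f_{jN+1}-f^*}\le4q_\omega^{2N}.$$

Monotonicity of $f_k$ and uniform convexity finish the proof. ∎

## 4 Numerical Example

The following example can be checked in exact arithmetic. Take

$$A={\rm diag}(3,8),\qquad\omega=4/3,\qquad g_1=(\sqrt8,\sqrt7)^\top.$$

After normalization the weights are $8/15$ and $7/15$, so

$$D(\lambda)=\frac{16}9\cdot\frac{(\lambda-1)(\lambda-6)}{(\lambda-3)(\lambda-8)},\qquad E=[1,3]\cup[6,8].$$

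Here $c=2$, and the logarithmic length of $E$ is $\log4$, as (23) requires.

**Table 1** The first three iterations

| $k$ | $g_k^\top$ | $d_k^\top$ | $\alpha_k$ | $(f_k-f^*)/(f_1-f^*)$ |
|---|---|---|---|---|
| 1 | $(\sqrt8,\sqrt7)$ | $-g_1^\top$ | $1/4$ | $1$ |
| 2 | $(\sqrt8/4,-\sqrt7)$ | $\frac56(-\sqrt8,\sqrt7)$ | $9/50$ | $5/17$ |
| 3 | $\frac15(-\sqrt8,\sqrt7)$ | $-g_3^\top$ | $1/4$ | $1/25$ |

The third state is the first one, reflected and divided by 5. Hence $q(A,x_1)=1/\sqrt5\approx0.447$, which is below $q_\omega\approx0.531$.

This agrees with Theorem 3.2. The polynomial $(\lambda^2-9\lambda+13)/5$ maps $E$ onto $[-1,1]$ and takes the value $(5+5^{-1})/2$ at zero. Composing it with Chebyshev polynomials gives, through (25), the same factor $1/5$ per two steps.

## 5 Conclusions

On strictly convex quadratics, Cheng's direction with the Fletcher–Reeves parameter keeps the order $\sqrt\kappa$ under step errors of fixed size, provided that the relative step lengths stay away from 0 and 2 and have bounded variation. For a constant error of scale, we have found the whole error curve, the worst convergence factor, and the order in $\kappa$ of the worst asymptotic rate in each fixed dimension.

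Three questions remain. We have proved that the factor in (19) is sharp only for constant $\omega_k$. A model matrix that is not proportional to the Hessian may produce unbounded variation, and then (19) gives no linear rate. For nonquadratic functions, our result requires restarts.
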